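\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\ap}{\mathrm{AP}}
\newcommand{\hyltl}{\ensuremath{\mathrm{HyperLTL}}}
\newcommand{\sohyltl}{\ensuremath{\mathrm{Hyper^2LTL}}}
\newcommand{\F}{\mathop{\mathbf{F}\vphantom{a}}\nolimits}
\newcommand{\G}{\mathop{\mathbf{G}\vphantom{a}}\nolimits}
\newcommand{\X}{\mathop{\mathbf{X}\vphantom{a}}\nolimits}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\Aa}{\forall_{\!a}}
\newcommand{\Ad}{\forall_{\!d}}
\newcommand{\Ea}{\exists_a}
\newcommand{\Ed}{\exists_d}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\cont}{\mathfrak{c}}
\newcommand{\Mea}{\mathcal{M}}
\newcommand{\Nul}{\mathcal{N}}
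\newcommand{\add}{\mathrm{add}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\non}{\mathrm{non}}
\newcommand{\cof}{\mathrm{cof}}
\newcommand{\MA}{\mathrm{MA}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\res}{{\restriction}}
\newcommand{\pr}[1]{\mathtt{#1}}
\newcommand{\fm}[1]{\mathit{#1}}
\renewcommand{\phi}{\varphi}

\title{The Smallest Models of Second-order HyperLTL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Satisfiable HyperLTL sentences have countable models, while second-order HyperLTL can enforce models of cardinality continuum. We ask what lies in between. We study the sentences without set quantifiers, in which each trace quantifier ranges either over the model or over all traces. With two quantifiers, the least size of a nonempty model can already be the splitting number, the reaping number, or any of the six cardinals in Cicho\'n's diagram that do not concern measure.

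We then classify all quantifier prefixes. Assuming Martin's axiom and the failure of the continuum hypothesis, a prefix admits a least model size strictly between $\aleph_0$ and the continuum if and only if it contains one of four subsequences. The main step is a theorem of ZFC: if a sentence avoids these subsequences and has a model smaller than the pseudo-intersection number~$\pp$, then it has a countable model. For the prefixes among these that can enforce uncountable models, a countable model exists if and only if the traces of some fixed eventual period form a model, and this is a $\Sigma^0_1$-complete problem.

Finally, one least fixed point suffices to make the least size exactly $\aleph_1$, and set quantifiers reproduce all these infinite sizes under closed-world semantics.
\end{abstract}

\maketitle

\section{Introduction}

The logic \hyltl{}~\cite{CFK14} relates the executions of a system by quantifying over its traces. Its second-order extension \sohyltl{}~\cite{BFFM23} adds quantifiers over sets of traces. It also has two built-in sets, the model~$X_d$ and the set~$X_a$ of all traces.

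Frenkel, Regaud, and Zimmermann~\cite{FRZ26} determined the complexity of \sohyltl{}, and they did so by first studying the size of models. Every satisfiable \hyltl{} sentence has a countable model~\cite{FZ17}. They extend this to the $X_a$-free least fixed point fragment, which gives their $\Sigma^1_1$ upper bound. Their third-order lower bounds rest on sentences all of whose models have the cardinality~$\cont$ of the continuum. They also point out that one can enforce cardinality~$\cont$ without any set quantifier, by saying that every trace in $X_a$ is in $X_d$.

In these results, the smallest model is either countable or as large as possible. Now consider the sentence
\[
\forall x\in X_a.\ \exists y\in X_d.\ \G\F\pr{r}_x\rightarrow\big(\G\F(\pr{r}_x\wedge\pr{g}_y)\wedge\G\F(\pr{r}_x\wedge\neg\pr{g}_y)\big).
\]
It says that for every infinite stream of requests, some trace of the system grants infinitely many of them and refuses infinitely many. A diagonalization shows that it has no countable model, but nothing forces a model to have $\cont$ traces. The size of its smallest model is, by definition, the \emph{splitting number}~$\mathfrak{s}$, and it is consistent with ZFC that $\aleph_1<\mathfrak{s}<\cont$.

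This raises the question of this article: \emph{which cardinals are the size of a smallest model, and how does the answer depend on the quantifiers of the sentence?}

\subsection{Cardinals Below the Continuum}
Set theorists measure the range between $\aleph_1$ and $\cont$ by cardinal characteristics such as $\mathfrak{s}$; see~\cite{Bla10}. Two of them serve as our yardsticks. The first is $\aleph_1$ itself. The second is the pseudo-intersection number~$\pp$, the least number of sets at which a basic diagonalization can fail. We always have $\aleph_1\le\pp\le\cont$, and Martin's axiom ($\MA$) implies $\pp=\cont$. So, if the smallest model of a sentence is provably either countable or of size at least~$\pp$, then $\MA$ restores the alternative ``countable or continuum'' for this sentence. If its smallest model has size $\aleph_1$, then that alternative is equivalent to the continuum hypothesis (CH).

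\subsection{Our Contributions}
Models are nonempty throughout, and $\kappa(\phi)$ denotes the least cardinality of a model of~$\phi$. We call a \sohyltl{} sentence \emph{basic} if it has no set quantifiers. Its \emph{prefix} is a word over $\{\Aa,\Ea,\Ad,\Ed\}$, where the subscript tells whether the variable ranges over $X_a$ or over $X_d$. A prefix is
\begin{itemize}
\item \emph{small} if it does not contain $\Aa\Ed$ as a (not necessarily contiguous) subsequence,
\item \emph{wild} if it contains one of the subsequences
\[
\Aa\Ed\Ad,\qquad \Aa\Ad\Ed,\qquad \Ad\Aa\Ed,\qquad \Aa\Ea\Aa\Ed,
\]
\item and \emph{tame} if it is neither small nor wild.
\end{itemize}
For example, $(\Aa\Ed)^k$ is tame for every $k\ge1$.

\begin{thm}\label{thm:main}
Let $w$ be a prefix.
\begin{enumerate}
\item If $w$ is small, then every satisfiable basic sentence with prefix~$w$ has a countable model.
\item If $w$ is tame, then every satisfiable basic sentence~$\phi$ with prefix~$w$ has $\kappa(\phi)\le\aleph_0$ or $\kappa(\phi)\ge\pp$. Each of
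\[
\aleph_0,\ \ \add(\Mea),\ \ \mathfrak{b},\ \ \non(\Mea),\ \ \cov(\Mea),\ \ \mathfrak{d},\ \ \cof(\Mea),\ \ \mathfrak{s},\ \ \mathfrak{r},\ \ \cont
\]
is $\kappa(\phi)$ for such a sentence.
\item If $w$ is wild and contains $\Ad$, then some basic sentence~$\phi$ with prefix~$w$ has $\kappa(\phi)=\aleph_1$. Under $\MA(\aleph_1)$, this holds for every wild~$w$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:ma}
Assume $\MA+\neg\mathrm{CH}$. Some basic sentence~$\phi$ with prefix~$w$ has $\aleph_0<\kappa(\phi)<\cont$ if and only if $w$ is wild.
\end{cor}

The main work is the gap in the second item. It depends on the finite-state nature of LTL, and it fails for Borel relations. For instance, let $x$ encode a sequence of traces and require that $y$ is none of them. Then $\forall x\in X_a.\ \exists y\in X_d$ says exactly that the model is uncountable.

The gap also cannot be proved by passing to a countable subset of the given model, since such a subset need not exist among the models (Section~\ref{sec:wild} has examples of the underlying phenomenon). Instead, we replace the model by a canonical one. Let $L_\ell$ be the countable set of traces that are eventually periodic with period~$\ell$. We show that if a tame sentence has a model of size less than~$\pp$, then some $L_\ell$ is a model (Theorem~\ref{thm:gap}). This is informative even for countable models, and hence also when $\pp=\aleph_1$. It shows that the existence of a countable model, which is a $\Sigma^1_2$ statement on its face, is recursively enumerable for tame sentences. We prove that it is $\Sigma^0_1$-complete. Table~\ref{tab:results} gives an overview.

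\begin{table}[h]
\centering\small
\caption{The size of smallest models. The rows ``small'', ``tame'', and ``wild'' refer to basic sentences.}
\label{tab:results}
\begin{tabular}{lll}
\toprule
Sentences & Least model size & Reference\\
\midrule
\hyltl & always $\le\aleph_0$ & \cite{FZ17}\\
$X_a$-free least fixed point fragment & always $\le\aleph_0$ & \cite{FRZ26}\\
\sohyltl, both semantics & $\cont$ occurs & \cite{FRZ26}\\
\midrule
small & always $\le\aleph_0$ & Prop.~\ref{prop:small}\\
tame & always $\le\aleph_0$ or $\ge\pp$ & Thm.~\ref{thm:gap}\\
 & $\mathfrak{b},\mathfrak{d},\mathfrak{s},\mathfrak{r},\cov(\Mea),\ldots$ occur & Thm.~\ref{thm:examples}\\
wild, with $\Ad$ & $\aleph_1$ occurs & Thm.~\ref{thm:wild}\\
wild, without $\Ad$ & $\aleph_1$ occurs under $\MA(\aleph_1)$ & Thm.~\ref{thm:wildma}\\
one least fixed point, without $\Ad$ & $\aleph_1$ occurs & Prop.~\ref{prop:lfp}\\
\sohyltl, closed-world semantics & all infinite sizes of basic sentences occur & Prop.~\ref{prop:cw}\\
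\bottomrule
\end{tabular}
\end{table}

\subsection{Outline}
Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:examples} treats small prefixes and defines the classical cardinals by sentences with two quantifiers. We prove the gap in Section~\ref{sec:gap} and derive the complexity of countable satisfiability in Section~\ref{sec:complexity}. Section~\ref{sec:wild} treats wild prefixes, which completes the proof of Theorem~\ref{thm:main}. Section~\ref{sec:sets} adds set quantifiers. Related work and open problems follow in Sections~\ref{sec:related} and~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelims}

We work in ZFC and state all further assumptions. ``Countable'' includes finite, and ``almost all'' means all but finitely many. Let $\ap$ be a finite nonempty set of propositions, which may depend on the sentence, and let $\Sigma=2^{\ap}$. A trace is an element of $\Sigma^\omega$. For a word~$u$, we write $u[i,j)$ for $u(i)\cdots u(j-1)$, and we apply this notation componentwise to tuples and families of words. A tuple of $j$ words of equal length is identified with a word over $\Sigma^j$. For $\ell\ge1$, let
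\[
L_\ell=\{t\in\Sigma^\omega\mid t(i+\ell)=t(i)\text{ for almost all }i\}.
\]

\subsection{Second-order HyperLTL}
Formulas of \sohyltl{} are given by
\[
\phi::=\exists X.\ \phi\mid\forall X.\ \phi\mid\exists\pi\in X.\ \phi\mid\forall\pi\in X.\ \phi\mid\psi,
\qquad
\psi::=\pr{p}_\pi\mid\neg\psi\mid\psi\vee\psi\mid\X\psi\mid\psi\U\psi,
\]
with the usual derived connectives and the derived operators $\F$ and $\G$. A quantifier-free formula is an LTL formula, read synchronously on the traces assigned to its variables. The atom~$\pr{p}_\pi$ says that $\pr{p}$ holds on $\pi$ at the current position. We often use $x,y,z$ both for trace variables and for their values.

A sentence has no free variables other than $X_a$ and $X_d$. A nonempty set $T\subseteq\Sigma^\omega$ is a \emph{model} of it, written $T\models\phi$, if it holds when $X_a$ is $\Sigma^\omega$ and $X_d$ is~$T$. Under \emph{standard semantics}, set quantifiers range over all sets of traces. Under \emph{closed-world semantics}~\cite{FRZ26}, they range over the subsets of~$T$, and $X_a$ may not be used. We use standard semantics except in Proposition~\ref{prop:cw}.

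The relations defined by quantifier-free formulas are $\omega$-regular. The $\omega$-regular relations are effectively closed under Boolean operations and projections, and their emptiness is decidable~\cite{Buc62,PP04}.

\subsection{Problem Statement}
A sentence is \emph{satisfiable} if it has a model. In this case we want to determine
\[
\kappa(\phi)=\min\{|T|\mid T\models\phi\}.
\]
\emph{Countable satisfiability} is the problem of deciding whether a given sentence has a countable model. We call a basic sentence small, tame, or wild if its prefix is.

Since models are nonempty, quantifiers over unused variables have no effect. So every value of~$\kappa$ that occurs for a prefix also occurs for every prefix that contains it as a subsequence.

\subsection{Cardinal Characteristics}
We take the following from~\cite{Bla10}. The cardinal~$\pp$ is uncountable, and it is the largest cardinal with the following property. Let $\mathcal{C}$ be a family of fewer than $\pp$ subsets of a countably infinite set, any finitely many of which have infinite intersection. Then $\mathcal{C}$ has a \emph{pseudo-intersection}, that is, an infinite set~$P$ such that $P\setminus C$ is finite for all $C\in\mathcal{C}$.

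The axiom $\MA(\aleph_1)$ says that for any $\aleph_1$ dense subsets of a partial order without uncountable antichains, some filter meets them all. It follows from $\MA+\neg\mathrm{CH}$, and it implies $\pp>\aleph_1$.

A set $A\subseteq\nats$ \emph{splits} $B$ if $B\cap A$ and $B\setminus A$ are infinite. A partition of $\nats$ into finite intervals \emph{dominates} another one if almost all of its intervals contain an interval of the other. A \emph{chopped real} is an element of $2^\omega$ together with such a partition. An element of $2^\omega$ \emph{matches} it if the two agree on infinitely many of the intervals. With $\Mea$ denoting the ideal of meager sets, the following cardinals are the least sizes of the families described~\cite[Section~3, Theorems~2.10 and~5.2]{Bla10}.
\begin{center}\small
\begin{tabular}{ll}
$\mathfrak{s}$ & sets such that every infinite set is split by one of them\\
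$\mathfrak{r}$ & infinite sets such that no single set splits all of them\\
$\mathfrak{d}$ & partitions such that every partition is dominated by one of them\\
$\mathfrak{b}$ & partitions such that no single partition dominates all of them\\
$\non(\Mea)$ & elements of $2^\omega$ such that every chopped real is matched by one of them\\
$\cov(\Mea)$ & chopped reals such that no single element of $2^\omega$ matches all of them
\end{tabular}
\end{center}
Moreover, $\add(\Mea)=\min\{\mathfrak{b},\cov(\Mea)\}$ and $\cof(\Mea)=\max\{\mathfrak{d},\non(\Mea)\}$~\cite[Theorem~5.6]{Bla10}. All these cardinals are uncountable.

We also need a standard consequence of Ramsey's theorem.

\begin{lem}\label{lem:ramsey}
Consider fewer than $\pp$ colorings of the four-element subsets of an infinite set $D\subseteq\nats$, each with finitely many colors. There is an infinite $H\subseteq D$ such that each of the colorings is constant on the four-element subsets of a cofinite subset of~$H$.
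\end{lem}

\begin{proof}
Enumerate the colorings as $c_\xi$ for $\xi<\theta<\pp$, and let $H_0=D$. Let $H_{\xi+1}\subseteq H_\xi$ be infinite and homogeneous for~$c_\xi$. At limit stages take a pseudo-intersection of the earlier sets. Then $H=H_\theta$ is as required.
\end{proof}

\section{Countable Models and Classical Cardinals}\label{sec:examples}

We first show that the subsequence $\Aa\Ed$ is needed to enforce uncountable models. This is the Skolem function argument used for \hyltl{} in~\cite{FZ17}.

\begin{prop}\label{prop:small}
Every satisfiable small sentence has a countable model.
\end{prop}

\begin{proof}
Let $T\models\phi$. Cut the prefix after its last $\Ed$, or at its beginning if there is none. All universal quantifiers before the cut range over~$T$. Fix Skolem functions for the existential quantifiers before the cut. Let $T'\subseteq T$ be countable, nonempty, and closed under the Skolem functions of the quantifiers~$\Ed$. After the cut, $X_d$ occurs only in universal quantifiers, so this part of the formula remains true when $T$ shrinks to~$T'$. Hence $T'\models\phi$.
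\end{proof}

The prefix $\Aa\Ed$ by itself already gives a variety of sizes.

\begin{thm}\label{thm:examples}
Each of the ten cardinals listed in Theorem~\ref{thm:main}(2) is $\kappa(\phi)$ for a sentence~$\phi$ of the form $\forall x\in X_a.\ \exists y\in X_d.\ \psi$ with quantifier-free~$\psi$.
\end{thm}

\begin{proof}
The proposition~$\pr{p}$ encodes a subset of $\nats$, or an element of $2^\omega$. If $\pr{c}$ holds infinitely often, it encodes the partition whose intervals start at $0$ and at the positions where $\pr{c}$ holds. Let $\fm{eq}$ abbreviate $\pr{p}_\pi\leftrightarrow\pr{p}_{\pi'}$, and define
\begin{align*}
\fm{split}(\pi,\pi')&=\G\F(\pr{p}_{\pi'}\wedge\pr{p}_\pi)\wedge\G\F(\pr{p}_{\pi'}\wedge\neg\pr{p}_\pi),\\
\fm{dom}(\pi,\pi')&=\F\G\Big(\pr{c}_\pi\rightarrow(\X\neg\pr{c}_\pi)\U\big(\pr{c}_{\pi'}\wedge((\X\neg\pr{c}_\pi)\U\X\pr{c}_{\pi'})\big)\Big),\\
\fm{match}(\pi,\pi')&=\G\F\big(\pr{c}_{\pi'}\wedge(\fm{eq}\U(\fm{eq}\wedge\X\pr{c}_{\pi'}))\big).
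\end{align*}
These formulas say that $\pi$ splits, dominates, and matches $\pi'$, respectively, whenever the traces encode objects of the required kind. The following choices of~$\psi$ transcribe the descriptions in Section~\ref{sec:prelims}.
\[
\begin{array}{rl@{\qquad}rl}
\mathfrak{s}:&\G\F\pr{p}_x\rightarrow\fm{split}(y,x) & \mathfrak{r}:&\G\F\pr{p}_y\wedge\neg\fm{split}(x,y)\\
\mathfrak{d}:&\G\F\pr{c}_x\rightarrow(\G\F\pr{c}_y\wedge\fm{dom}(y,x)) & \mathfrak{b}:&\G\F\pr{c}_x\rightarrow(\G\F\pr{c}_y\wedge\neg\fm{dom}(x,y))\\
\non(\Mea):&\G\F\pr{c}_x\rightarrow\fm{match}(y,x) & \cov(\Mea):&\G\F\pr{c}_y\wedge\neg\fm{match}(x,y)
\end{array}
\]
For $\cont$ take $\G(\pr{p}_x\leftrightarrow\pr{p}_y)$. For $\aleph_0$ take $\F\pr{p}_x\rightarrow((\neg\pr{p}_x\wedge\neg\pr{p}_y)\U(\pr{p}_x\wedge\pr{p}_y))$, which requires every position to be the first $\pr{p}$-position of some trace in the model.

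It remains to form minima and maxima. Let $\psi_1$ and $\psi_2$ use disjoint sets of propositions and yield infinite cardinals $\kappa_1$ and $\kappa_2$. A set is a model for $\psi_1\vee\psi_2$ if and only if one of its two projections is a model for the respective~$\psi_i$, because counterexamples~$x$ for the two projections can be merged into one trace. So $\psi_1\vee\psi_2$ yields $\min\{\kappa_1,\kappa_2\}$. Both projections of a model for $\psi_1\wedge\psi_2$ are models, and the product of two models is a model for $\psi_1\wedge\psi_2$. So $\psi_1\wedge\psi_2$ yields $\max\{\kappa_1,\kappa_2\}$. This gives $\add(\Mea)$ and $\cof(\Mea)$.
\end{proof}

It is consistent that $\aleph_1<\mathfrak{b}<\non(\Mea)<\cov(\Mea)<\mathfrak{d}<\cont$~\cite{GKMS22}. So sentences with two quantifiers can have five different uncountable least model sizes at once.

\section{The Gap for Tame Prefixes}\label{sec:gap}

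In this section, we prove our main technical result.

\begin{thm}\label{thm:gap}
For a tame sentence~$\phi$, the following are equivalent.
\begin{enumerate}
\item $\phi$ has a model of cardinality less than $\pp$.
\item $\phi$ has a countable model.
\item $L_\ell\models\phi$ for some $\ell\ge1$.
\end{enumerate}
\end{thm}

Only the implication from (1) to (3) needs a proof. We begin with a normal form. For an $\omega$-regular relation $R\subseteq(\Sigma^\omega)^r$ with $r\ge2$ even, let $\Phi_R(T)$ be the statement
\[
\forall z_1\in\Sigma^\omega.\ \exists z_2\in T.\ \cdots\ \forall z_{r-1}\in\Sigma^\omega.\ \exists z_r\in T.\ (z_1,\ldots,z_r)\in R.
\]

\begin{lem}\label{lem:nf}
For every tame sentence~$\phi$ there is an $\omega$-regular $R$ such that, for all nonempty~$T$, $\Phi_R(T)$ implies $T\models\phi$, and $T\models\phi$ implies $\Phi_R(T\cup E)$ for some finite~$E$.
\end{lem}

\begin{proof}
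The prefix contains $\Aa\Ed$, so an occurrence of $\Ad$ would create one of the first three wild subsequences. Hence there is no $\Ad$, and all subformulas are monotone in~$X_d$. Consider the first $\Aa$, the last $\Ed$, and the last $\Aa$ before that~$\Ed$. There is no $\Ea$ between these two occurrences of $\Aa$, as the fourth wild subsequence is absent. So the prefix is $w_1w_2w_3w_4$ with
\[
w_1,w_3\in\{\Ea,\Ed\}^*,\qquad w_2\in\{\Aa,\Ed\}^*,\qquad w_4\in\{\Aa,\Ea\}^*.
\]
Move the quantifiers $\Ea$ of $w_3$ to its end. Together with $w_4$ and the quantifier-free part, they define an $\omega$-regular relation. Replace each $\Ea$ in $w_1$ by~$\Ed$. This strengthens the sentence, but a model of $\phi$ satisfies the new sentence once the finitely many witnesses for $w_1$ are added to it. Finally, insert unused variables to make the quantifiers alternate.
\end{proof}

So it suffices to prove the following statement, which is only about automata.

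\begin{thm}\label{thm:regular}
Let $R$ be $\omega$-regular. If $\Phi_R(T)$ holds for some nonempty $T$ with $|T|<\pp$, then $\Phi_R(L_\ell)$ holds for some $\ell\ge1$.
\end{thm}

Fix $R$ for the rest of the section. Think of $\Phi_R(T)$ as a game in which Refuter picks the universal variables and Verifier picks the existential ones. We assume that Refuter wins against every $L_\ell$, and we have to make him win against~$T$.

Intuitively, Refuter looks at a window $[n,m)$ and pretends that each $y\in T$ repeats $y[n,m)$ forever. Against these periodic traces he wins, with a cyclic strategy that makes several passes over the window. The real traces do not repeat. By Ramsey's theorem, any finitely many of them eventually behave as if they did, but we have no control over how long this takes. The solution is to split the cyclic strategy into two parts. The middle of the first pass is defined for all traces at once, and it can be repeated without doing harm. Refuter uses it to wait. The rest of the cycle is played only occasionally, and each time it is tailored to finitely many traces that have already stabilized. Since $|T|<\pp$, these occasions can be arranged so that every trace is served on almost all of them.

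\subsection{Types of Strategies}
There is a morphism $h_r$ from $(\Sigma^r)^+$ onto a finite semigroup~$M_r$ with the following property~\cite{Buc62,PP04}: if $h_r(u_i)=h_r(v_i)$ for all~$i$, then $u_0u_1\cdots\in R$ if and only if $v_0v_1\cdots\in R$. Call $(a,f)\in M_r^2$ \emph{rejecting} if no word $u_0u_1\cdots$ with $h_r(u_0)=a$ and $h_r(u_i)=f$ for all $i\ge1$ is in~$R$. For this, it suffices that one such word is not in~$R$.

For $j=r-1,\ldots,0$ and $\bar u\in(\Sigma^j)^+$, define
\[
h_j(\bar u)=\{h_{j+1}(\bar u,v)\mid v\in\Sigma^{|\bar u|}\}.
\]
This is a morphism onto a finite semigroup~$M_j$ of nonempty subsets of $M_{j+1}$, under the elementwise product. For $j=0$ the argument is just a length. Fix $d\ge1$ such that $e_0=h_0(d)$ is idempotent, and let $D$ be the set of positive multiples of~$d$. Then $h_0(n)=e_0$ for all $n\in D$.

Let $I$ be a nonempty index set. A \emph{node} over $I$ is a sequence $s=c_1\cdots c_j$ with $0\le j\le r$, where $c_i=*$ for odd~$i$ and $c_i\in I\times M_i$ for even~$i$. We write $s|i$ for $c_1\cdots c_i$. A node records Verifier's choices. The component from $M_i$ will describe the finite initial part of the trace she has chosen.

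A \emph{type} over $I$ maps each node~$s$ to an element of $M_{|s|}$. Types are multiplied pointwise. For nonempty $F\subseteq I$, we write $e\res F$ for the restriction of a type~$e$ to the nodes over~$F$. If $F$ is finite, there are only finitely many nodes and types over~$F$.

Let $\bar w=(w_\iota)_{\iota\in I}$ be a family of nonempty words of the same finite or infinite length. A \emph{plan} over $\bar w$ is a family~$\alpha$ of words $\alpha_s$ of this length, one for each nonempty node, such that $\alpha_s=w_\iota$ whenever $s$ ends in $(\iota,m)$. The words at nodes ending in~$*$ are arbitrary; they are Refuter's answers. Plans are concatenated and cut into factors nodewise. A plan of finite length has the type
\[
\tp(\alpha)(s)=h_{|s|}(\alpha_{s|1},\ldots,\alpha_{s}),
\]
where the value at the empty node is $h_0$ of the length. We have $\tp(\alpha\beta)=\tp(\alpha)\tp(\beta)$. Let $P(\bar w)$ be the set of types of the plans over $\bar w$. Then
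\begin{equation}\label{eq:product}
P(\bar w\bar w')=P(\bar w)P(\bar w').
\end{equation}

Each type~$e$ over $I$ defines a game $\mathcal{G}(e)$ with $r$ moves. Its positions are pairs $(s,a)$ with $a\in M_{|s|}$, and it starts in $(\varepsilon,e_0)$. In a position $(s,a)$ with $|s|<r$,
\begin{itemize}
\item if $|s|$ is even, Refuter picks $m\in a$, and we let $s'=s*$;
\item if $|s|$ is odd, Verifier picks $\iota\in I$ and $m\in a$, and we let $s'=s(\iota,m)$.
\end{itemize}
In both cases the next position is $(s',m\cdot e(s'))$. Refuter wins a final position $(s,a)$ if $(a,e(s))$ is rejecting. We call $e$ \emph{refuting} if $ee=e$ and Refuter has a winning strategy in $\mathcal{G}(e)$.

A map $g\colon J\to I$ sends nodes over $J$ to nodes over~$I$. So it pulls back types over $I$ to types over~$J$, and plans over $(w_\iota)_{\iota\in I}$ to plans over $(w_{g(\iota)})_{\iota\in J}$. The type of the pullback of a plan is the pullback of its type.

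\begin{lem}\label{lem:compact}
Pullbacks, and in particular restrictions, of refuting types are refuting. Conversely, if $e\res F$ is refuting for all finite nonempty $F\subseteq I$, then $e$ is refuting.
\end{lem}

\begin{proof}
Idempotency is checked nodewise. In the game of a pullback, Refuter treats a move $(\iota,m)$ as $(g(\iota),m)$. For the converse, note that $\mathcal{G}(e)$ has bounded length and is therefore determined. Refuter has finitely many options in each position. So a winning strategy of Verifier uses only indices from some finite set~$F$, and it would win $\mathcal{G}(e\res F)$.
\end{proof}

\subsection{Between Types and Traces}
We now relate $\mathcal{G}(e)$ to the game on traces. Fix an infinite plan~$\alpha$ and \emph{cut points} $t_0<t_1<\cdots$ in~$D$. A tuple $\bar z=(z_1,\ldots,z_j)$ of traces \emph{represents} a position $(s,a)$ with $|s|=j$ if
\begin{itemize}
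\item each $z_i$ agrees with $\alpha_{s|i}$ at almost all positions, and
\item $h_j(\bar z[0,t_n))=a$ for almost all $n$.
\end{itemize}
The empty tuple represents $(\varepsilon,e_0)$. Passing to a subsequence of the cut points preserves representation.

\begin{lem}\label{lem:step}
Let $\bar z$ represent $(s,a)$, let $j=|s|$, and let $s'$ be a child of~$s$. Assume that there is an idempotent~$f$ with $\tp(\alpha[t_n,t_{n+1}))(s')=f$ for almost all~$n$. Then, for all sufficiently large~$n$:
\begin{enumerate}
\item $a=\{h_{j+1}(\bar z[0,t_n),v)\mid v\in\Sigma^{t_n}\}$.
\item If $v\in\Sigma^{t_n}$ and $m=h_{j+1}(\bar z[0,t_n),v)$, then $(\bar z,\ v\cdot\alpha_{s'}[t_n,\infty))$ represents $(s',mf)$.
\end{enumerate}
\end{lem}

\begin{proof}
Take $n$ beyond the finitely many exceptions in the assumptions. The first claim is the definition of~$h_j$. From $t_n$ on, the extended tuple equals $(\alpha_{s'|1},\ldots,\alpha_{s'})$. So for $n'>n$, its prefix of length $t_{n'}$ is mapped to $mf^{n'-n}=mf$.
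\end{proof}

Note that the lemma only involves the words that $\alpha$ assigns to $s'$ and its prefixes. We apply it once in each direction.

\begin{lem}\label{lem:totraces}
Let $T$ be a nonempty set of traces, $e$ a refuting type over~$T$, and $\alpha$ a plan over $(y)_{y\in T}$. Assume that there are cut points such that, for each node~$s$, we have $\tp(\alpha[t_n,t_{n+1}))(s)=e(s)$ for almost all~$n$. Then $\Phi_R(T)$ is false.
\end{lem}

\begin{proof}
Refuter plays so that the traces~$\bar z$ chosen so far represent a position $(s,a)$ from which he wins $\mathcal{G}(e)$. This is true initially.

If it is his turn, let $m\in a$ be a winning move and $s'=s*$. For a large~$n$, Lemma~\ref{lem:step}(1) gives a word $v$ with $h_{|s'|}(\bar z[0,t_n),v)=m$. He plays $v\cdot\alpha_{s'}[t_n,\infty)$. By Lemma~\ref{lem:step}(2), the new tuple represents $(s',m\cdot e(s'))$.

If Verifier plays $y\in T$, take an $n$ that is large enough for all the finitely many children $s(y,m)$ of~$s$. Let $m=h_{|s|+1}(\bar z[0,t_n),y[0,t_n))$, which is in~$a$, and let $s'=s(y,m)$. Since $\alpha_{s'}=y$, the tuple $(\bar z,y)$ represents $(s',m\cdot e(s'))$. This position results from a legal move of Verifier, so Refuter still wins from it.

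In the end, $\bar z$ represents a position $(s,a)$ for which $(a,e(s))$ is rejecting. The late cut points factorize $\bar z$ into words with the values $a,e(s),e(s),\ldots$, so $\bar z\notin R$.
\end{proof}

\begin{lem}\label{lem:totypes}
If $\Phi_R(L_\ell)$ is false, then for some $N\ge2$ there is a plan over $(w^N)_{w\in\Sigma^\ell}$ whose type is refuting.
\end{lem}

\begin{proof}
We construct, level by level, a plan~$\alpha$ over $(w^\omega)_{w\in\Sigma^\ell}$, a type~$e$, a strategy for Refuter in $\mathcal{G}(e)$, and infinite sets $H_0\supseteq\cdots\supseteq H_r$. Call a position \emph{reachable} if it is consistent with the strategy. A node records all of Verifier's moves, so it occurs in at most one reachable position. After stage~$j$, the following will hold.
\begin{enumerate}
\item[(a)] $\tp(\alpha[t,t'))(s)=e(s)$ for all nodes with $|s|\le j$ and all $t<t'$ in~$H_j$.
\item[(b)] Each reachable position $(s,a)$ with $|s|=j$ is represented, with the cut points $H_j$, by a tuple $\bar z^s$ from which Refuter wins the game for $\Phi_R(L_\ell)$.
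\end{enumerate}
For $j=0$, let $H_0$ be the set of positive multiples of $\ell d$, and let $e(\varepsilon)=e_0$.

Consider stage $j+1$. If $j$ is odd, the words on level $j+1$ are prescribed. If $j$ is even, then for each reachable $(s,a)$ let $\alpha_{s*}$ be a winning move of Refuter after $\bar z^s$. Choose the other words on this level arbitrarily. As there are finitely many nodes, Ramsey's theorem gives an infinite $H_{j+1}\subseteq H_j$ and values of $e$ on level $j+1$ that satisfy~(a). Applying (a) to three points of $H_{j+1}$ shows that these values are idempotent.

To establish (b), let $(s,a)$ be reachable with $|s|=j$, and let $t\in H_{j+1}$ be large enough for Lemma~\ref{lem:step} to apply to all children of~$s$.
\begin{itemize}
\item If $j$ is even, Refuter's strategy picks $m=h_{j+1}(\bar z^s[0,t),\alpha_{s*}[0,t))\in a$. The tuple $(\bar z^s,\alpha_{s*})$ represents the next position.
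\item If $j$ is odd and Verifier picks $w$ and $m\in a$, choose $v\in\Sigma^t$ with $h_{j+1}(\bar z^s[0,t),v)=m$. Since $\ell$ divides~$t$, the trace $vw^\omega$ agrees with $w^\omega$ from $t$ on. So $(\bar z^s,vw^\omega)$ represents the next position. As $vw^\omega\in L_\ell$, Refuter wins from this tuple.
\end{itemize}

After stage~$r$, each reachable final position $(s,a)$ is represented by a tuple that is not in~$R$. By (a), this tuple has a factorization with the values $a,e(s),e(s),\ldots$, so $(a,e(s))$ is rejecting. Thus $e$ is refuting. The desired plan is $\alpha[t,t')$ for any $t,t'\in H_r$ with $t'-t\ge2\ell$.
\end{proof}

\subsection{From Periodic Traces to Small Sets}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
Assume that $\Phi_R(L_\ell)$ is false for all~$\ell$, and let $T$ be nonempty with $|T|<\pp$. We construct the objects required by Lemma~\ref{lem:totraces}. Throughout, $F$ ranges over the finite nonempty subsets of~$T$. We write $F[n,m)$ for the family $(y[n,m))_{y\in F}$, and likewise for~$T$.

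\medskip\noindent\emph{Step 1: One plan for each window.}
Let $n<m$ be in~$D$. Apply Lemma~\ref{lem:totypes} with $\ell=m-n$, and pull back along the map $y\mapsto y[n,m)$. By Lemma~\ref{lem:compact}, this gives a plan over $(y[n,m)^N)_{y\in T}$ with a refuting type $e_{n,m}$, where $N\ge2$ depends on the window. Write this plan as $\alpha_{n,m}\beta_{n,m}$, where $\alpha_{n,m}$ is the first pass. Thus $\alpha_{n,m}$ is a plan over $T[n,m)$, and we number its positions from $n$ to $m-1$.

\medskip\noindent\emph{Step 2: Passing to the limit.}
We define colorings of the quadruples $n<n'<m'<m$ in~$D$. For each node~$s$ over $T$, one coloring records the values at $s$ of the four types
\[
\tp(\alpha_{n,m}[n,n')),\qquad\tp(\alpha_{n,m}[n',m')),\qquad\tp(\alpha_{n,m}[m',m)),\qquad\tp(\beta_{n,m}).
\]
For each~$F$, one coloring records $P(F[n,n'))$. These are at most $\max\{|T|,\aleph_0\}<\pp$ colorings, each with finitely many colors. Let $H$ be given by Lemma~\ref{lem:ramsey}. The eventual colors define types $\lambda,\mu,\rho,\gamma$ over~$T$, in the order displayed, and sets~$P_F$.

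Fix~$F$, and consider only points of $H$ beyond the exceptions for $F$ and for the finitely many nodes over~$F$. For five such points $n<n_1<n_2<n_3<m$, we have
\[
\alpha_{n,m}[n,n_2)=\alpha_{n,m}[n,n_1)\ \alpha_{n,m}[n_1,n_2).
\]
The quadruples $(n,n_2,n_3,m)$ and $(n,n_1,n_2,m)$ show that $\lambda=\lambda\mu$ on the nodes over~$F$. The type $\lambda\mu\rho\gamma$ agrees with $e_{n,m}$ on these nodes, so its restriction to $F$ is refuting. Furthermore, $P(F[n,m))=P_F$ for any two such points $n<m$, so $P_FP_F=P_F$ by~\eqref{eq:product}. Hence $\lambda\res F$ and $\rho\res F$ are in $P_F$, and $\gamma\res F$ is in $P_F^{N-1}=P_F$.

As $F$ was arbitrary, Lemma~\ref{lem:compact} shows that $e=\lambda\mu\rho\gamma$ is refuting. We have also shown
\begin{equation}\label{eq:limit}
\lambda\mu^j\rho\gamma=e\ \text{ for all }j\ge0,
\qquad\text{and}\qquad
\lambda\res F,\ (\rho\gamma)\res F\in P_F\ \text{ for all }F.
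\end{equation}

\medskip\noindent\emph{Step 3: Waiting.}
Let $H=\{b_0<b_1<\cdots\}$. For $i\ge1$, define
\[
\eta_i=\alpha_{b_{i-1},b_{i+2}}[b_i,b_{i+1}).
\]
This is a plan over $T[b_i,b_{i+1})$. For each node~$s$, we have $\tp(\eta_i)(s)=\mu(s)$ for almost all~$i$.

\medskip\noindent\emph{Step 4: Completing the cycle.}
A \emph{patch} is a triple $(i,\sigma,\tau)$, where $i\ge1$, $\sigma$ is a plan over $T[b_i,b_{i+1})$, and $\tau$ is a plan over $T[b_{i+1},b_{i+2})$. We require that for some~$K$, the words $\sigma_s$ and $\tau_s$ depend only on the \emph{$K$-truncation} of~$s$, which is obtained by replacing each index~$y$ in $s$ by $y[0,K)$. For each~$K$ there are finitely many $K$-truncations, so there are only countably many patches. A patch is \emph{correct for $F$} if
\[
\tp(\sigma)\res F=(\rho\gamma)\res F\qquad\text{and}\qquad\tp(\tau)\res F=\lambda\res F.
\]

For every $F$ and all large~$i$, some patch $(i,\sigma,\tau)$ is correct for~$F$. Indeed, both $P(F[b_i,b_{i+1}))$ and $P(F[b_{i+1},b_{i+2}))$ equal $P_F$. So by~\eqref{eq:limit}, there are plans over these two families with the required types. To extend them to~$T$, choose $K\ge b_{i+2}$ such that the traces in $F$ have distinct prefixes of length~$K$. If a node ending in~$*$ has the same $K$-truncation as a node over~$F$, then the latter is unique, and we copy its words. All other nodes ending in~$*$ get fixed words. The words at the remaining nodes are prescribed, and they depend only on the $K$-truncation because $K\ge b_{i+2}$.

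Consider, for each $F$ and $n$, the set of patches $(i,\sigma,\tau)$ with $i\ge n$ that are correct for~$F$. These are fewer than $\pp$ infinite sets, and the intersection of finitely many of them contains another one. So they have a pseudo-intersection. It contains patches with arbitrarily large first components, and we select from it a sequence $(i_q,\sigma_q,\tau_q)_{q\in\nats}$ with $i_{q+1}\ge i_q+2$. For each~$F$, almost all of these patches are correct for~$F$.

\medskip\noindent\emph{Step 5: The final plan.}
Define a plan~$\alpha$ over $(y)_{y\in T}$ as follows. On $[0,b_1)$, use any plan over $T[0,b_1)$. On $[b_{i_q},b_{i_q+2})$, use $\sigma_q\tau_q$. On each remaining interval $[b_i,b_{i+1})$, use~$\eta_i$. Take the cut points $t_q=b_{i_q+1}$. Then
\[
\alpha[t_q,t_{q+1})=\tau_q\ \eta_{i_q+2}\cdots\eta_{i_{q+1}-1}\ \sigma_{q+1}.
\]
Fix a node~$s$. For almost all~$q$, the type of this plan at $s$ is $(\lambda\mu^j\rho\gamma)(s)$ for some $j\ge0$, which is $e(s)$ by~\eqref{eq:limit}. By Lemma~\ref{lem:totraces}, $\Phi_R(T)$ is false.
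\end{proof}

Theorem~\ref{thm:gap} now follows from Lemma~\ref{lem:nf} and Theorem~\ref{thm:regular}.

The theorem also shows that some classical cardinals cannot be added to Theorem~\ref{thm:examples}. Let $\Nul$ be the ideal of null sets. It is consistent that $\add(\Nul)=\cov(\Nul)=\aleph_1<\pp$, as witnessed by finite support iterations of $\sigma$-centered forcings~\cite[Section~6.5]{BJ95}.

\begin{cor}
Assume that ZFC is consistent, and let $\theta$ be one of $\aleph_1$, $\add(\Nul)$, and $\cov(\Nul)$. Then there is no tame sentence~$\phi$ for which ZFC proves $\kappa(\phi)=\theta$.
\end{cor}

\section{The Complexity of Countable Satisfiability}\label{sec:complexity}

Satisfiability of tame sentences is decidable: by monotonicity, it suffices to check whether $\Sigma^\omega$ is a model. Deciding on which side of the gap a sentence lies is harder.

\begin{thm}
Countable satisfiability of tame sentences is $\Sigma^0_1$-complete. The lower bound holds for satisfiable sentences with the prefix $\Aa\Ed$.
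\end{thm}

\begin{proof}
Each $L_\ell$ is $\omega$-regular, so $L_\ell\models\phi$ is decidable given $\ell$ and $\phi$. Thus Theorem~\ref{thm:gap} yields the upper bound.

For the lower bound, let $\Delta$ be a finite set of tiles with horizontal and vertical compatibility relations $C_h$ and $C_v$. It is $\Sigma^0_1$-complete to decide whether $\Delta$ fails to tile the plane~\cite{Ber66}. By compactness, this happens if and only if it fails to tile some finite square.

Let $\ap=\Delta\cup\{\pr{c},\pr{p}\}$. Intuitively, $x$ lists rows of tiles, each starting with a~$\pr{c}$, and $y$ inspects one column. Let $\fm{rows}(x)$ be an LTL formula saying that each position of $x$ carries exactly one tile, that $\pr{c}$ holds infinitely often, and that the tiles at positions $i$ and $i+1$ are in $C_h$ unless $\pr{c}$ holds at $i+1$. Define
\[
\fm{see}_\delta=\neg\pr{p}_y\U(\pr{p}_y\wedge\delta_x)
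\qquad\text{and}\qquad
\fm{next}(\chi)=\X(\neg\pr{c}_x\U(\pr{c}_x\wedge\chi)).
\]
Let $\phi=\forall x\in X_a.\ \exists y\in X_d.\ \neg\psi$, where $\psi$ is
\[
\fm{rows}(x)\wedge\Big(\G\F\pr{p}_y\rightarrow\F\G\Big(\pr{c}_x\rightarrow\big((\pr{p}_y\leftrightarrow\fm{next}(\pr{p}_y))\wedge\bigvee_{(\delta,\delta')\in C_v}(\fm{see}_\delta\wedge\fm{next}(\fm{see}_{\delta'}))\big)\Big)\Big).
\]
The set $\Sigma^\omega$ is a model of $\phi$: if $\fm{rows}(x)$ holds, let $y$ have $\pr{p}$ at the start of every second row.

Suppose that $\Delta$ tiles the plane, and let $\ell\ge1$. Let $x$ list the rows of a tiled strip of width~$\ell$, starting at position~$0$. If $y\in L_\ell$ has infinitely many $\pr{p}$, then it looks the same in almost all rows. In particular, its first $\pr{p}$ is in the same column in these rows. So $\psi$ holds for all $y\in L_\ell$. Thus no $L_\ell$ is a model, and $\phi$ has no countable model by Theorem~\ref{thm:gap}.

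Suppose that $\Delta$ does not tile the $\ell\times\ell$ square. For $i<\ell$, let $y_i$ have $\pr{p}$ exactly at the positions congruent to $i$ modulo~$\ell$. Assume that some $x$ satisfies $\psi$ with all~$y_i$. By the conjunct $\pr{p}_y\leftrightarrow\fm{next}(\pr{p}_y)$, almost all rows start in the same residue class modulo~$\ell$, so they have length at least~$\ell$. Each of their first $\ell$ columns is inspected by one of the~$y_i$. So these columns eventually respect~$C_v$ and contain a tiled $\ell\times\ell$ square, a contradiction. Hence $\{y_0,\ldots,y_{\ell-1}\}$ is a model.
\end{proof}

\section{Wild Prefixes}\label{sec:wild}

We now show that each of the four wild subsequences allows a least model size of $\aleph_1$, using $\MA(\aleph_1)$ for the last one.

Number the nodes of the binary tree so that the root is $1$ and the children of $n$ are $2n$ and $2n+1$. A sequence $\beta\in2^\omega$ determines the branch $n_0=1$, $n_{i+1}=2n_i+\beta(i)$. Let
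\[
A_\beta=\{n_i\mid\beta(i)=0\}\qquad\text{and}\qquad B_\beta=\{n_i\mid\beta(i)=1\}.
\]
Distinct branches have finite intersection, so $A_\beta\cap B_\gamma$ is finite for all $\beta$ and $\gamma$. A set $S\subseteq\nats$ \emph{separates} a pair $(A,B)$ if $A\setminus S$ and $B\cap S$ are finite. The pairs $(A_\beta,B_\beta)$ form a well-known Luzin gap (see~\cite{Tod96}); we recall the two facts we need.

\begin{lem}\label{lem:luzin}\hfill
\begin{enumerate}
\item Let $(A_n,B_n)$ be countably many pairs such that $A_n\cap B_m$ is finite for all $n$ and $m$. Then one set separates all of them.
\item Each set separates $(A_\beta,B_\beta)$ for only countably many~$\beta$.
\end{enumerate}
\end{lem}

\begin{proof}
For (1), take $S=\bigcup_n(A_n\setminus\bigcup_{m\le n}B_m)$. For (2), let $S$ separate $(A_\beta,B_\beta)$. From some $i$ on, we have $\beta(i)=0$ if and only if $n_i\in S$. So $\beta$ is determined by $S$ and a finite prefix of~$\beta$.
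\end{proof}

\subsection{One Universal Quantifier over the Model}
Let $\ap=\{\pr{a},\pr{b},\pr{u},\pr{v}\}$. Let $y_\beta$ be the trace that has $\pr{a}$ on $A_\beta$, $\pr{b}$ on $B_\beta$, and nothing else. Let $\langle i,j\rangle$ be the trace that has $\pr{u}$ at $i$, $\pr{v}$ at~$j$, and nothing else. A position is \emph{active} if it carries $\pr{a}$ or $\pr{b}$. We use the formulas
\begin{align*}
\fm{act}_y&=\pr{a}_y\vee\pr{b}_y,\\
\fm{once}(\chi)&=\neg\chi\U(\chi\wedge\X\G\neg\chi),\\
\fm{sep}(x,y)&=\F\G((\pr{a}_y\rightarrow\pr{u}_x)\wedge(\pr{b}_y\rightarrow\neg\pr{u}_x)),\\
\fm{br}(y)&=\G\neg(\pr{a}_y\wedge\pr{b}_y)\wedge\neg\fm{act}_y\wedge\X\fm{act}_y,\\
\fm{pair}(z)&=\G\neg\fm{act}_z\wedge\fm{once}(\pr{u}_z)\wedge\fm{once}(\pr{v}_z),\\
\fm{succ}(z,z')&=\fm{pair}(z)\wedge\fm{pair}(z')\wedge\F(\pr{u}_z\wedge\X\pr{u}_{z'})\wedge\F(\pr{v}_z\wedge\X\X\pr{v}_{z'}),\\
\fm{link}(y,z)&=\F\big(\pr{u}_z\wedge\pr{a}_y\wedge\X(\neg\fm{act}_y\U(\pr{v}_z\wedge\fm{act}_y))\big)\\
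&\qquad\vee\F\big(\pr{u}_z\wedge\pr{b}_y\wedge\X(\neg\fm{act}_y\U(\pr{v}_z\wedge\neg\fm{act}_y\wedge\X\fm{act}_y))\big).
\end{align*}
So $\fm{sep}(x,y)$ says that the set of $\pr{u}$-positions of $x$ separates the pair encoded by~$y$. The formula $\fm{succ}(z,z')$ says that $z=\langle i,j\rangle$ and $z'=\langle i+1,j+2\rangle$ for some $i$ and~$j$. For $n\ge1$, the formula $\fm{link}(y,\langle n,2n\rangle)$ says that $y$ has $\pr{a}$ at $n$ and its next active position is $2n$, or that it has $\pr{b}$ at $n$ and its next active position is $2n+1$. Therefore:
\begin{itemize}
\item[($\dagger$)] A trace $y$ agrees with some $y_\beta$ on $\pr{a}$ and $\pr{b}$ if and only if it satisfies $\fm{br}(y)$ and $\fm{link}(y,\langle n,2n\rangle)$ for all its active positions~$n$.
\end{itemize}

\begin{thm}\label{thm:wild}
For each of the prefixes $\Aa\Ed\Ad$, $\Aa\Ad\Ed$, and $\Ad\Aa\Ed$, there is a basic sentence~$\phi$ with $\kappa(\phi)=\aleph_1$.
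\end{thm}

\begin{proof}
Fix $C\subseteq2^\omega$ with $|C|=\aleph_1$. For the first prefix, take
\[
\forall x\in X_a.\ \exists y\in X_d.\ \forall z\in X_d.\ \neg\fm{sep}(x,y)\wedge\F\G\neg(\pr{a}_y\wedge\pr{b}_z).
\]
By Lemma~\ref{lem:luzin}(2), $\{y_\beta\mid\beta\in C\}$ is a model. Let $T$ be countable, and let $T'$ contain those $y\in T$ that satisfy the second conjunct for all $z\in T$. By Lemma~\ref{lem:luzin}(1), some $x$ satisfies $\fm{sep}(x,y)$ for all $y\in T'$. So $T$ is not a model.

The other two prefixes differ only in the order of two universal quantifiers. Here, we cannot compare $y$ with all other traces, so we force it to be a branch. Take $\forall z\in X_d.\ \forall x\in X_a.\ \exists y\in X_d$, followed by the conjunction of
\begin{enumerate}
\item $\pr{v}_x\rightarrow(\fm{br}(y)\wedge\neg\fm{sep}(x,y))$,
\item $\big(\neg\pr{v}_x\wedge\fm{pair}(z)\wedge\neg(\pr{u}_z\wedge\pr{v}_z)\big)\rightarrow\fm{succ}(y,z)$, and
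\item $\big(\neg\pr{v}_x\wedge\fm{br}(z)\wedge\fm{once}(\pr{u}_x)\wedge\F(\pr{u}_x\wedge\fm{act}_z)\big)\rightarrow\big(\fm{pair}(y)\wedge\F(\pr{u}_x\wedge\pr{u}_y)\wedge\fm{link}(z,y)\big)$.
\end{enumerate}
The three premises exclude each other. So $\{y_\beta\mid\beta\in C\}\cup\{\langle n,2n\rangle\mid n\in\nats\}$ is a model, by Lemma~\ref{lem:luzin}(2) and~($\dagger$).

Conversely, let $T$ be a model. By (2), each $\langle i,j\rangle\in T$ is $\langle0,0\rangle$ or has its predecessor $\langle i-1,j-2\rangle$ in~$T$. So $j=2i$ by induction on~$i$. By (3) and ($\dagger$), each trace in $T$ that satisfies $\fm{br}$ agrees with some $y_\beta$ on $\pr{a}$ and $\pr{b}$. If $T$ were countable, Lemma~\ref{lem:luzin}(1) would give a set that separates all these traces. Since $T$ is nonempty, this contradicts~(1).
\end{proof}

\subsection{No Universal Quantifier over the Model}
The last wild subsequence differs from the tame prefix $\Aa\Ed\Aa\Ed$ only in the range of its second variable. In the proof of Theorem~\ref{thm:regular}, it was essential that Verifier has fewer than $\pp$ options in each move. With one unrestricted move, she can exploit the way in which Refuter has chosen his first trace.

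\begin{thm}\label{thm:wildma}
There is a basic sentence with the prefix $\Aa\Ea\Aa\Ed$ that has no countable model and that, under $\MA(\aleph_1)$, has a model of size $\aleph_1$.
\end{thm}

\begin{proof}
Let $\ap=\{\pr{p}\}$ and identify traces with subsets of~$\nats$. With $\fm{val}_z=\neg\pr{p}_y\U(\pr{p}_y\wedge\pr{p}_z)$, define
\[
\chi=\F\G\Big(\pr{p}_h\rightarrow\big(((\X\neg\pr{p}_h)\U\pr{p}_y)\wedge(\fm{val}_x\leftrightarrow\X(\neg\pr{p}_h\U(\pr{p}_h\wedge\fm{val}_q)))\big)\Big)
\]
and consider the sentence
\[
\forall h\in X_a.\ \exists q\in X_a.\ \forall x\in X_a.\ \exists y\in X_d.\ \G\F\pr{p}_h\rightarrow(\G\F\pr{p}_y\wedge\neg\chi).
\]
For infinite sets $h=\{t_0<t_1<\cdots\}$ and $y$, let $f_y(n)$ be the least element of $y$ that is at least~$t_n$. Then $\chi$ says that, for almost all~$n$,
\begin{equation}\label{eq:predict}
f_y(n)<t_{n+1}\qquad\text{and}\qquad\big(f_y(n)\in x\iff f_y(n+1)\in q\big).
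\end{equation}
Intuitively, $x$ has to predict the color that $q$ gives to the next sample of~$y$.

Let $T$ be countable, and let $y_0,y_1,\ldots$ list its infinite members. Whether $f_{y_i}(n)=f_{y_j}(n)$ depends only on~$t_n$. By diagonalization, we can choose $h$ such that for all $i,j$ the truth value of this equation is eventually constant. By thinning out, we can also ensure that each $y_i$ meets almost all intervals $[t_n,t_{n+1})$. Given~$q$, put $u\in[t_n,t_{n+1})$ into $x$ if $u=f_{y_i}(n)$ for some~$i$ and the least such $i$ satisfies $f_{y_i}(n+1)\in q$. For fixed $j$ and large~$n$, each $i\le j$ with $f_{y_i}(n)=f_{y_j}(n)$ also has $f_{y_i}(n+1)=f_{y_j}(n+1)$. So $\chi$ holds for every~$y_j$, and $T$ is not a model.

Now assume $\MA(\aleph_1)$, and let $T$ consist of $\aleph_1$ branches $A_\beta\cup B_\beta$ of the binary tree. Let $h$ be infinite. If some $y\in T$ misses infinitely many intervals $[t_n,t_{n+1})$, it violates $\chi$ for all $q$ and~$x$. Otherwise, there are $n_0$ and an uncountable $T'\subseteq T$ whose members meet all these intervals for $n\ge n_0$. From now on, $n\ge n_0$. A node of the binary tree determines its ancestors. So $f_y(n)$ determines $f_y(n')$ for all $n'\le n$. For distinct $y,y'\in T'$, the functions $f_y$ and $f_{y'}$ eventually differ.

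Call $Z\subseteq T'$ \emph{binary} if all the sets
\[
S_{n,u}(Z)=\{f_y(n+1)\mid y\in Z\text{ and }f_y(n)=u\}
\]
have at most two elements. We claim that there is an uncountable binary set. Consider the finite partial functions $g\colon T'\to\nats$ with binary fibers, ordered by extension. For each such $g$, choose an $n$ for which $y\mapsto f_y(n)$ is injective on the domain of $g$. Label $g$ with $n$ and the finite set $\{(f_y(n),g(y))\mid y\in\mathrm{dom}(g)\}$.

If $g$ and $g'$ have the same label, then $g\cup g'$ is a function. Its fibers are binary: on levels below~$n$ they have the same sets~$S$ as the fibers of~$g$, and at most two traces in its domain share a value $f_y(n)$. There are countably many labels, so all antichains are countable. Each $y\in T'$ can be added to the domain of any $g$ by using a new value. Hence $\MA(\aleph_1)$ gives a total function $T'\to\nats$ with binary fibers. One of its fibers~$Z$ is uncountable, which proves the claim.

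The sets $S_{n,u}(Z)$ are pairwise disjoint. Let $q$ contain exactly one element of each of them that has two elements. Assume that some $x$ satisfies $\chi$ with all $y\in Z$. As $Z$ is uncountable, there are $n_1\ge n_0$ and distinct $y,y'\in Z$ that satisfy~\eqref{eq:predict} for all $n\ge n_1$ and have $f_y(n_1)=f_{y'}(n_1)$. Let $n\ge n_1$ be maximal with $f_y(n)=f_{y'}(n)$. By~\eqref{eq:predict}, $q$ contains both or neither of $f_y(n+1)$ and $f_{y'}(n+1)$. This contradicts the choice of~$q$. So $T$ is a model.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:ma}]
Item (1) is Proposition~\ref{prop:small}. Item (2) follows from Theorems~\ref{thm:gap} and~\ref{thm:examples}. A wild prefix that contains $\Ad$ contains one of the first three wild subsequences, so item (3) follows from Theorems~\ref{thm:wild} and~\ref{thm:wildma}. The corollary follows since $\MA+\neg\mathrm{CH}$ implies $\MA(\aleph_1)$ and $\aleph_1<\pp=\cont$.
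\end{proof}

\section{Least Fixed Points and Closed-World Semantics}\label{sec:sets}

We finally turn to set quantifiers. In the least fixed point fragment~\cite{BFFM23,FRZ26}, a set variable denotes the least set that contains given traces and is closed under a given rule with a quantifier-free condition. Without $X_a$, such fixed points preserve the existence of countable models~\cite[Section~7]{FRZ26}. With $X_a$, they do not preserve the gap.

\begin{prop}\label{prop:lfp}
There is a sentence~$\phi$ of the least fixed point fragment with $\kappa(\phi)=\aleph_1$ that has a single fixed point and mentions $X_d$ only in a single existential quantifier.
\end{prop}

\begin{proof}
We use the formulas from Section~\ref{sec:wild}. The sentence starts with $\exists z_0\in X_a$. It then defines $Z$ as the least set that contains $z_0$ and is closed under the rule ``if $z\in Z$, $z'\in X_a$, and $\fm{succ}(z,z')$, then $z'\in Z$''. It continues with
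\begin{multline*}
\forall x\in X_a.\ \exists y\in X_d.\ \forall z\in Z.\ \fm{pair}(z_0)\wedge\pr{u}_{z_0}\wedge\pr{v}_{z_0}\wedge{}\\
\fm{br}(y)\wedge\neg\fm{sep}(x,y)\wedge(\F(\pr{u}_z\wedge\fm{act}_y)\rightarrow\fm{link}(y,z)).
\end{multline*}
This forces $z_0=\langle0,0\rangle$ and $Z=\{\langle n,2n\rangle\mid n\in\nats\}$. By ($\dagger$), the sentence says that no single set separates all the pairs $(A_\beta,B_\beta)$ encoded in the model. By Lemma~\ref{lem:luzin}, this holds if and only if the model encodes uncountably many of them.
\end{proof}

The intermediate cardinals are also not an artifact of the built-in set~$X_a$. As in~\cite[Section~3]{FRZ26}, subsets of a countable part of the model can stand in for arbitrary traces.

\begin{prop}\label{prop:cw}
For every satisfiable basic sentence~$\phi$ there is an $X_a$-free \sohyltl{} sentence whose smallest model under closed-world semantics has size $\max\{\kappa(\phi),\aleph_0\}$.
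\end{prop}

\begin{proof}
Add a fresh proposition~$\pr{n}$, and let $\nu_i=\emptyset^i\{\pr{n}\}\emptyset^\omega$. There is a \hyltl{} sentence saying that the traces in which $\pr{n}$ occurs are exactly the $\nu_i$ (see~\cite{FZ17}) and that there is another trace. We take its conjunction with the following translation of~$\phi$.

Quantifiers over $X_d$ are relativized to the traces without~$\pr{n}$. A quantifier $Q\pi\in X_a$ is replaced by quantifiers $QX_{\pi,\pr{p}}$, one for each $\pr{p}\in\ap$. These sets encode the trace that has $\pr{p}$ at position~$i$ if and only if $\nu_i\in X_{\pi,\pr{p}}$. We let each $QX_{\pi,\pr{p}}$ be followed by an unused trace quantifier of the same polarity over $X_{\pi,\pr{p}}$. This restricts it to nonempty sets, which still encode all traces because the model has a member other than the~$\nu_i$.

The quantifier-free part is replaced by its usual translation into first-order logic over positions, where a position variable~$\xi$ ranges over the $\nu_i$. The order is expressed by $\F(\pr{n}_\xi\wedge\X\F\pr{n}_{\xi'})$. That $\pr{p}$ holds on $\pi$ at $\xi$ is expressed by $\F(\pr{n}_\xi\wedge\pr{p}_\pi)$ if $\pi$ ranges over $X_d$, and by $\exists\xi'\in X_{\pi,\pr{p}}.\ \F(\pr{n}_\xi\wedge\pr{n}_{\xi'})$ otherwise. All ranges are nonempty, so the result can be put into prenex form. Its closed-world models are exactly the sets $T\cup\{\nu_i\mid i\in\nats\}$ with $T\models\phi$.
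\end{proof}

\section{Related Work}\label{sec:related}

The closest work is that of Frenkel, Regaud, and Zimmermann~\cite{FRZ26}, which we discussed in the introduction. Sentences that require models of cardinality~$\cont$ are also known for HyperCTL$^*$~\cite{FKTZ21} and for HyperQPTL~\cite{RZ24}. A propositional quantifier of HyperQPTL is a special case of a quantifier over~$X_a$, so Theorem~\ref{thm:gap} applies to that logic as well. Recent work studies \sohyltl{} on tree-shaped and acyclic structures~\cite{FFR26} and classifies the prefixes of depth-one \hyltl{} by the complexity of satisfiability~\cite{Mit26}. We are not aware of earlier results on least model sizes between $\aleph_0$ and $\cont$ for hyperlogics.

For $\omega$-automatic structures, Kuske and Lohrey~\cite{KL08} and Kaiser, Rubin, and B\'ar\'any~\cite{KRB08} showed that first-order definable sets are countable or of size~$\cont$, and that one can decide which. Theorem~\ref{thm:regular} concerns a different quantity. For $r=2$, it is the least size of an arbitrary dominating set for an $\omega$-regular relation. We have seen that both the dichotomy and its decidability fail for this quantity. Kuske~\cite{Kus10} studied uncountable cliques in $\omega$-automatic graphs. Finkel and Todor\v{c}evi\'c~\cite{FT10} showed that isomorphism of structures presented by automata on infinite trees can be independent of ZFC. Boja\'nczyk et al.~\cite{BDGPS20} proved that monadic second-order logic over $\omega$-words becomes undecidable with quantification over ultimately periodic sets. For statements of the form $\Phi_R$, Theorem~\ref{thm:regular} shows that such quantifiers can be restricted to a single period.

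The view of cardinal characteristics as domination numbers of relations is due to Vojt\'a\v{s}~\cite{Voj93}. Theorem~\ref{thm:examples} only adds the observation that the combinatorial descriptions in~\cite{Bla10} can be written in LTL. Our proofs use several other known tools. The semigroups~$M_j$ come from the composition method~\cite{She75}. The selection of patches in Step~4 follows the proof that sets of reals of size less than $\pp$ are $\gamma$-sets~\cite{GM84}. Theorem~\ref{thm:wild} uses a Luzin gap, and the partial order in Theorem~\ref{thm:wildma} is a standard one for covering a small set by thin trees.

\section{Conclusion}\label{sec:conclusion}

We have classified the prefixes of \sohyltl{} without set quantifiers by the size of smallest models. Small prefixes always admit countable models. Tame prefixes define many of the classical cardinal characteristics, but no uncountable cardinal below~$\pp$, and whenever countably many traces suffice, the traces of one eventual period do. Wild prefixes define $\aleph_1$, in ZFC if they quantify universally over the model and under $\MA(\aleph_1)$ otherwise.

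We do not have a complete list of the cardinals defined by tame sentences. In particular, we leave open whether $\non(\Nul)$ and $\cof(\Nul)$ are among them, and whether $\pp$ can be replaced by $\min\{\mathfrak{s},\add(\Mea)\}$, the smallest uncountable value that our examples produce. We also do not know whether the prefix $\Aa\Ea\Aa\Ed$ defines $\aleph_1$ in ZFC alone.

\begin{thebibliography}{99}\small

\bibitem{BJ95} T.~Bartoszy\'nski and H.~Judah. \emph{Set Theory: On the Structure of the Real Line}. A~K Peters, 1995.

\bibitem{Ber66} R.~Berger. The undecidability of the domino problem. \emph{Mem. Amer. Math. Soc.} 66, 1966.

\bibitem{BFFM23} R.~Beutner, B.~Finkbeiner, H.~Frenkel, and N.~Metzger. Second-order hyperproperties. In \emph{CAV 2023}, LNCS 13965, pages 309--332.

\bibitem{Bla10} A.~Blass. Combinatorial cardinal characteristics of the continuum. In \emph{Handbook of Set Theory}, pages 395--489. Springer, 2010.

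\bibitem{BDGPS20} M.~Boja\'nczyk, L.~Daviaud, B.~Guillon, V.~Penelle, and A.~V. Sreejith. Undecidability of a weak version of MSO+U. \emph{Log. Methods Comput. Sci.} 16(1), 2020.

\bibitem{Buc62} J.~R. B\"uchi. On a decision method in restricted second order arithmetic. In \emph{Logic, Methodology and Philosophy of Science}, pages 1--11. Stanford University Press, 1962.

\bibitem{CFK14} M.~R. Clarkson, B.~Finkbeiner, M.~Koleini, K.~K. Micinski, M.~N. Rabe, and C.~S\'anchez. Temporal logics for hyperproperties. In \emph{POST 2014}, LNCS 8414, pages 265--284.

\bibitem{FFR26} B.~Finkbeiner, H.~Frenkel, and T.~Rohde. Complexity of model checking second-order hyperproperties on finite structures. arXiv:2601.12361, 2026.

\bibitem{FZ17} B.~Finkbeiner and M.~Zimmermann. The first-order logic of hyperproperties. In \emph{STACS 2017}.

\bibitem{FT10} O.~Finkel and S.~Todor\v{c}evi\'c. The isomorphism relation between tree-automatic structures. \emph{Cent. Eur. J. Math.} 8(2), 2010.

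\bibitem{FKTZ21} M.~Fortin, L.~B. Kuijer, P.~Totzke, and M.~Zimmermann. HyperLTL satisfiability is $\Sigma^1_1$-complete, HyperCTL$^*$ satisfiability is $\Sigma^2_1$-complete. In \emph{MFCS 2021}. arXiv:2105.04176.

\bibitem{FRZ26} H.~Frenkel, G.~Regaud, and M.~Zimmermann. The complexity of second-order HyperLTL. \emph{Log. Methods Comput. Sci.} 22(1):26, 2026. arXiv:2311.15675.

\bibitem{GM84} F.~Galvin and A.~W. Miller. $\gamma$-sets and other singular sets of real numbers. \emph{Topology Appl.} 17, 1984.

\bibitem{GKMS22} M.~Goldstern, J.~Kellner, D.~A. Mej\'ia, and S.~Shelah. Cicho\'n's maximum without large cardinals. \emph{J. Eur. Math. Soc.} 24, 2022.

\bibitem{KRB08} \L.~Kaiser, S.~Rubin, and V.~B\'ar\'any. Cardinality and counting quantifiers on omega-automatic structures. In \emph{STACS 2008}. arXiv:0802.2866.

\bibitem{Kus10} D.~Kuske. Is Ramsey's theorem $\omega$-automatic? In \emph{STACS 2010}. arXiv:0912.2625.

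\bibitem{KL08} D.~Kuske and M.~Lohrey. First-order and counting theories of $\omega$-automatic structures. \emph{J. Symb. Log.} 73, 2008.

\bibitem{Mit26} B.~Mittal. Satisfiability of depth-one HyperLTL. arXiv:2612.18053, 2026.

\bibitem{PP04} D.~Perrin and J.-\'E. Pin. \emph{Infinite Words}. Elsevier, 2004.

\bibitem{RZ24} G.~Regaud and M.~Zimmermann. The complexity of HyperQPTL. arXiv:2412.07341, 2024.

\bibitem{She75} S.~Shelah. The monadic theory of order. \emph{Ann. of Math.} 102, 1975.

\bibitem{Tod96} S.~Todor\v{c}evi\'c. Analytic gaps. \emph{Fund. Math.} 150, 1996.

\bibitem{Voj93} P.~Vojt\'a\v{s}. Generalized Galois--Tukey connections between explicit relations on classical objects of real analysis. In \emph{Set Theory of the Reals}, Israel Math. Conf. Proc.~6, 1993.

\end{thebibliography}

\end{document}
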